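\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\def\xs{x^{\star}}
\def\one{\mathbf{1}}

\title{The Growth of Branch-and-Bound Trees with the Budget\\ in Mean-Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the effort of branch-and-bound grows with the budget $b$ in convex mixed-integer knapsack problems. Suppose that the solution of the continuous relaxation has $p+q$ positive integer variables, and that its binding constraints outnumber its positive continuous variables by $q$, where $p,q\ge1$. For almost all data and most budgets, the integrality gap is $b^{-p/(p+2q)+o(1)}$, and the smallest branch-and-bound tree has size $b^{pq/(p+2q)+o(1)}$. The lower bound holds for all disjunctions with coefficients of size $b^{o(1)}$. It is attained by the depth-first enumeration of Buchheim, De~Santis, Rinaldi and Trieu. In the remaining generic cases, the tree stays bounded. For mean-risk optimization with one budget constraint, we also show that the rescaled gap has a universal limit law, which makes the tree size heavy-tailed under every variable branching rule.
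\end{abstract}

\section{Introduction}

Our starting point is the mean-risk knapsack problem
\begin{equation}\label{prob:mr}
\begin{array}{ll}
\max & r^\top y-h\big(\sqrt{y^\top My}\big)\\[1ex]
\textnormal{~s.t. } & a^\top y\le b,\quad y\ge0,\quad y_i\in\Z~~\forall i\in I,
\end{array}
\end{equation}
with expected returns $r\in\R^n$, positive prices $a$, a positive definite covariance matrix $M$ and a convex non-decreasing risk-weighting function $h$. Buchheim, De~Santis, Rinaldi and Trieu~\cite{BDRT} solve it by a depth-first branch-and-bound algorithm with Frank-Wolfe dual bounds. For $h(t)=\Omega t$, they report that both their algorithm and \texttt{CPLEX} slow down as the budget $b$ increases. One might have expected the opposite. The relaxations for different budgets are rescaled copies of each other, and rounding costs at most a constant while the optimal value grows linearly. This raises the question of how the tree grows with $b$, and whether a better branching rule could prevent the growth.

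We answer this question for the more general problem
\begin{equation}\label{prob}
\begin{array}{ll}
\min & b\,R(y/b)-r^\top y\\[1ex]
\textnormal{~s.t. } & Ay\le b\one,\quad y\ge0,\quad y_i\in\Z~~\forall i\in I,
\end{array}
\end{equation}
where $A\in\R^{m\times n}$ has positive entries and $R:\R^n\to\R$ is convex. For $m=1$ and $R(x)=\Omega\sqrt{x^\top Mx}$, this is exactly Problem~\eqref{prob:mr} with $h(t)=\Omega t$. The choice $R(x)=h(\sqrt{x^\top Mx})$ applies a general function $h$ to the risk per unit of budget. Linear and convex quadratic objectives are included as well.

\subsection{Our contribution}

The answer depends on two integers that can be read off the root relaxation. Let $q$ be the number of binding rows of $A$ minus the number of positive continuous variables, or zero if this difference is negative. Let $p+q$ be the number of positive integer variables. We consider generic data and assume that $R$ is twice continuously differentiable near the relaxed solution.

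If $pq=0$, the tree stays bounded as $b\to\infty$. Otherwise, our main result (Theorem~\ref{thm:main}) gives
\[
\text{integrality gap}\;\approx\; b^{-\frac{p}{p+2q}},\qquad
\text{size of the smallest tree}\;\approx\; b^{\frac{pq}{p+2q}}.
\]
The tree thus grows like the $q$-th power of the \emph{inverse} gap. For random data, both relations hold up to constant factors in probability, and the enumeration scheme of~\cite{BDRT} is optimal in the same sense. General disjunctions can keep the tree bounded, but only if their coefficients are as large as the inverse gap (Theorem~\ref{thm:coeff}).

For Problem~\eqref{prob:mr} with $h(t)=\Omega t$, we obtain a dichotomy. If the relaxed portfolio contains a divisible asset, the tree stays bounded. If it consists of $s$ indivisible assets, the tree has size about $b^{(s-1)/(s+1)}$, which is exponential in the length of $b$ already for $s=2$. In this case we also determine the limit distribution of the gap (Theorem~\ref{thm:limit}), and we prove a lower bound that needs no random data (Theorem~\ref{thm:det}).

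The closest earlier results concern linear problems. Dey, Dubey and Molinaro~\cite{DDM1} and Borst et al.~\cite{BDHT} derive polynomial tree sizes from small gaps, for random binary programs with a fixed number of constraints. Known lower bounds use special structure, such as profits equal to weights~\cite{Jer,Chv}, an equality constraint~\cite{AL}, or exponentially many constraints~\cite{DDM2}. Typical gaps of linear knapsack problems are studied in~\cite{AHO}, and bounds on the gap of convex mixed-integer problems in~\cite{KMR}. To our knowledge, the typical order of the smallest tree has not been determined before for non-linear problems of this kind.

Several of our tools are borrowed. For $q=1$, the exponent of the gap is the one that governs the integer hull of a large ball, as studied by B\'ar\'any and Larman~\cite{BL}. The second moment argument in Lemma~\ref{lem:prob} is classical in Diophantine approximation~\cite[Ch.~VII]{Cas}. Our lower bound is a relative of the midpoint and hiding set arguments of~\cite{Jer,KW}, and the upper bound in Theorem~\ref{thm:coeff} applies Lenstra's idea~\cite{Len}. The limit law is obtained from random lattices, as in Marklof's work on Frobenius numbers~\cite{Mar}; see~\cite{Str} for related tail estimates.

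\subsection{Organization of the paper}

Section~\ref{sec:rel} describes the nearly optimal points of the relaxation and estimates the gap. Section~\ref{sec:bb} contains the bounds on the tree size and the main theorem. Section~\ref{sec:single} returns to a single budget constraint, and Section~\ref{sec:concl} discusses the scope of the results. The longer proofs are collected in the Appendix.

\section{The continuous relaxation for large budgets}\label{sec:rel}

We fix $n$, $m$, $R$, the set $I$ and an order on $I$. An \emph{instance} is a pair $(A,r)$, and ``almost every'' refers to Lebesgue measure. We write $\|\cdot\|$ for the maximum norm and its operator norm, and we assume $b\ge1$. With $y=bx$, the continuous relaxation of Problem~\eqref{prob} becomes
\begin{equation}\label{rel}
\min\ f(x)=R(x)-r^\top x\quad\textnormal{s.t.}\quad x\in S=\{x\ge0: Ax\le\one\}.
\end{equation}
An instance is \emph{admissible} if~\eqref{rel} has a minimizer $\xs\ne0$ near which $R$ is twice continuously differentiable. For $R(x)=\Omega\sqrt{x^\top Mx}$, this excludes only instances in which it is optimal not to invest. For $y\in bS$, let
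\[
\Delta(y)=b\,f(y/b)-b\,f(\xs).
\]
The \emph{integrality gap} $G(b)$ is the minimum of $\Delta$ over the feasible set of Problem~\eqref{prob}.

\subsection{Regular instances}

Let $J$ be the support of $\xs$, let $B$ be the set of binding rows of $A$, and let $A_B$ consist of these rows. Let $\mathcal T$ be the space of all vectors $d$ that vanish outside $J$ and satisfy $A_Bd=0$. An admissible instance is \emph{regular} if
\begin{itemize}
\item[(R1)] every square submatrix of $(A\ \one)$ is non-singular;
\item[(R2)] $r=\nabla R(\xs)+A^\top\lambda-\sigma$, where $\lambda$ is positive on $B$ and zero elsewhere, and $\sigma$ is zero on $J$ and positive elsewhere;
\item[(R3)] $\nabla^2R(\xs)$ is positive definite on $\mathcal T$.
\end{itemize}
Note that (R1) implies $|B|\le|J|$ and $\dim\mathcal T=|J|-|B|$.

\begin{lemma}\label{lem:reg}
Almost every admissible instance is regular. The regular instances form an open set, on which $\xs$ is unique and continuously differentiable, and $J$ and $B$ are locally constant. For fixed $A$, the derivative of $r\mapsto\xs$ has range $\mathcal T$.
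\end{lemma}

\begin{proof}
Fix $A$ satisfying (R1), and fix $J$ and $B$. Consider the map
\[
(x,\lambda,\sigma)\mapsto\nabla R(x)+A^\top\lambda-\sigma,
\]
where $x$ has support $J$, $A_Bx=\one$, $R$ is $C^2$ near $x$, $\lambda$ vanishes outside $B$, and $\sigma$ vanishes on $J$. This is a $C^1$ map from an open subset of an $n$-dimensional affine space to $\R^n$. By the optimality conditions, its image contains every admissible $r$ belonging to $J$ and $B$.

The points at which a further entry of $\lambda$ or $\sigma$ vanishes form a null set, and so does their image. Since $\nabla^2R$ is positive semidefinite, the derivative of the map is singular exactly when (R3) fails. Sard's theorem now proves the first claim. Conditions (R2) and (R3) make $\xs$ a strict local minimizer, hence the only minimizer. The other claims follow from the implicit function theorem.
\end{proof}

For a regular instance, we set
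\[
D=J\cap I,\qquad q=\max\{0,\,|B|-|J\setminus I|\},\qquad p=|D|-q\ge0,
\]
and call $(p,q)$ its \emph{type}. For linear $R$ we have $\mathcal T=\{0\}$ and hence $p=0$. For $R(x)=\Omega\sqrt{x^\top Mx}$ with $\Omega>0$, every type with $p,q\ge1$ occurs. Indeed, let $n=|I|=p+q$ and $m=q$, choose $A$ satisfying (R1) such that $Ax=\one$ has a positive solution $\xs$, and put $r=\nabla R(\xs)+A^\top\one$. Then (R3) holds because the kernel of $\nabla^2R(\xs)$ is spanned by $\xs\notin\mathcal T$.

\paragraph{Convention.} In the following lemmas and propositions, the instance lies in a sufficiently small closed ball $\K$ around a regular instance, and $b$ is sufficiently large in terms of $\K$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $b$ or on the instance in $\K$. Probabilities in these statements refer to the uniform distribution on $\K$.

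\subsection{Nearly optimal points}

Let $U$ consist of the first $p$ elements of $D$, and let $V$ consist of the last $q$. Choose $J_0\subseteq J\setminus U$ with $|J_0|=|B|$. If $q\ge1$, then necessarily $J_0=J\setminus U$. By (R1), for every $z\in\R^p$ there is a unique vector $y(z)$ that vanishes outside $U\cup J_0$ and satisfies $y(z)_U=z$ and $A_By(z)=b\one$. We can write
\[
y(z)=b\xs+W(z-\zeta),\qquad y(z)_V=\Theta z+b\eta,\qquad\text{where }\zeta=b\xs_U,
\]
and $W\in\R^{n\times p}$, $\Theta\in\R^{q\times p}$, $\eta\in\R^q$ depend only on $A$. (If $q=0$, we take the first formula as the definition of $y(z)$, with the same matrix $W$, so that the coordinates outside $U\cup J_0$ keep their values in $b\xs$.)

For $z\in\Z^p$, let $\hat y(z)$ arise from $y(z)$ by rounding down the coordinates in $V$. Let $\xi(z)\in[0,1)^q$ be the vector of fractional parts of $\Theta z+b\eta$.

\begin{lemma}\label{lem:shape}
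The following statements hold.
\begin{itemize}
\item[(a)] If $y\in bS$ and $\Delta(y)\le\eps$, then $\|y-b\xs\|\le C\sqrt{b\eps}$ and $y_i\le C\eps$ for $i\notin J$. If $q\ge1$, then also $\|y_V-\Theta y_U-b\eta\|\le C\eps$.
\item[(b)] If $\|z-\zeta\|\le cb$, then $y(z)\in bS$ and $\Delta(y(z))\le C\|z-\zeta\|^2/b$.
\item[(c)] If in addition $z\in\Z^p$, then $\hat y(z)$ is feasible for Problem~\eqref{prob}, and
\[
\Delta(\hat y(z))\le C\big(\|z-\zeta\|^2/b+\|\xi(z)\|\big).
\]
In particular, $G(b)\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
By (R2), every $x\in S$ satisfies
\begin{equation}\label{eq:identity}
f(x)-f(\xs)=\big[R(x)-R(\xs)-\nabla R(\xs)^\top(x-\xs)\big]+\lambda^\top(\one-Ax)+\sigma^\top x .
\end{equation}
Put $d=x-\xs$ and $\varphi(d)=\|A_Bd\|+\sum_{i\notin J}|d_i|$. The sum of the last two terms lies between $c\varphi(d)$ and $C\varphi(d)$, and the bracket is at most $C\|d\|^2$.

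By (R3) and continuity, $d^\top\nabla^2R(x')d+\varphi(d)^2\ge c\|d\|^2$ for all $x'$ near $\xs$. For small $\|d\|$, the bracket is therefore at least $c\|d\|^2-C\varphi(d)^2$, so that $f(x)-f(\xs)\ge c(\|d\|^2+\varphi(d))$. This extends to all of $S$, with a smaller constant, because $f$ is convex and $S$ is bounded. Writing $e=y-b\xs$, we obtain
\begin{equation}\label{eq:shape}
c\big(\|e\|^2/b+\varphi(e)\big)\le\Delta(y)\le C\big(\|e\|^2/b+\varphi(e)\big)\qquad\forall y\in bS .
\end{equation}
This gives the first two claims of (a). The vector $y-y(y_U)$ vanishes on $U$, agrees with $e$ outside $J$, and is mapped to $A_Be$ by $A_B$. If $q\ge1$, its norm is thus at most $C\varphi(e)$ by (R1), which gives the third claim.

The point $y(z)$ is feasible for the relaxation because $\xs_J>0$ and the rows outside $B$ are slack at $\xs$. Rounding down preserves feasibility because $A$ is positive. The estimates in (b) and (c) follow from~\eqref{eq:shape}.
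\end{proof}

\subsection{The integrality gap}

Let $p,q\ge1$. Moving a distance $w$ along the binding constraints costs about $w^2/b$ and gives access to about $w^p$ points $z$. Among these, one expects a rounding loss as small as $w^{-p/q}$. The two costs balance at
\[
w_b=b^{\frac q{p+2q}},\qquad \eps_b=b^{-\frac p{p+2q}} .
\]
With $\alpha=pq/(p+2q)$, we have $w_b^2=b\eps_b$ and $w_b^p=\eps_b^{-q}=b^\alpha$. The next lemma, proved in the Appendix, makes this reasoning rigorous.

\begin{lemma}\label{lem:prob}
Let $p,q\ge1$, let $Z\subset\Z^p$ be finite and non-empty, and let $\eps,H>0$ and $0<\tau<1$. Then
\begin{itemize}
\item[(a)] $\Prob\big(\|\xi(z)\|>\eps\text{ for all }z\in\lfloor\zeta\rfloor+Z\big)\le C/(|Z|\eps^q)$;
\item[(b)] $\Prob\big(\operatorname{dist}(\xi(z),\Z^q)\le\eps\text{ for some }z\in\lfloor\zeta\rfloor+Z\big)\le C|Z|\eps^q$;
\item[(c)] $\Prob\big(\|\pi_V\|\le H\text{ and }\|\pi_U+\Theta^\top\pi_V\|\le\tau\text{ for some }\pi\in\Z^D\setminus\{0\}\big)\le CH^q\tau^p$.
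\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:gap}
Let $p,q\ge1$. For all $t\ge1$,
\[
\Prob\big(G(b)>t\eps_b\big)\le Ct^{-(p+2q)/2}\qquad\text{and}\qquad\Prob\big(G(b)<\eps_b/t\big)\le C/t .
\]
\end{proposition}

\begin{proof}
If $t\eps_b\le1$, apply Lemma~\ref{lem:prob}(a) with $\eps=t\eps_b$ and $Z=\{z\in\Z^p:\|z\|\le\sqrt t\,w_b\}$. By Lemma~\ref{lem:shape}(c), we get $G(b)\le Ct\eps_b$ except with probability $Ct^{-p/2-q}$. If $t\eps_b>1$, this bound on $G(b)$ always holds. Rescaling $t$ gives the first claim.

If $G(b)<\eps_b/t$, let $y$ be optimal and $z=y_U$. Lemma~\ref{lem:shape}(a) gives $\|z-\zeta\|\le Cw_b$ and $\operatorname{dist}(\xi(z),\Z^q)\le C\eps_b/t$. By Lemma~\ref{lem:prob}(b), such a point exists with probability at most $Ct^{-q}$.
\end{proof}

\section{Branch-and-bound trees}\label{sec:bb}

\subsection{Branching and enumeration}

A \emph{tree} is a finite rooted binary tree in which each inner node is split by a disjunction
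\[
\pi^\top y\le\pi_0\quad\text{or}\quad\pi^\top y\ge\pi_0+1 .
\]
Here $\pi_0\in\Z$, and the \emph{direction} $\pi\in\Z^n$ vanishes outside $I$. The tree \emph{solves} Problem~\eqref{prob} if the continuous relaxation of no leaf contains a point with $\Delta(y)<G(b)$. Every run of branch-and-bound produces such a tree, whatever heuristics and node selection it uses. Let $T_H(b)$ be the least number of leaves of a solving tree with $\|\pi\|\le H$ throughout, where $H\ge1$. Let $T(b)$ be the corresponding number when all directions are unit vectors.

We compare these quantities with the scheme of~\cite[Section~3.1]{BDRT}, with relaxations solved exactly and variables taken in the given order on $I$. The scheme starts from any valid upper bound, possibly $+\infty$, and processes a node as follows.
\begin{enumerate}
\item If the relaxation is infeasible, or its value is not below the upper bound, prune the node. Otherwise call the node \emph{active}, and let $\bar y$ be its relaxed solution.
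\item If all integer variables are fixed, update the upper bound.
\item Otherwise, fix the next integer variable $y_i$ to the integers in order of their distance from $\bar y_i$, and process each child recursively. After a child has been pruned, skip all further values on the same side of $\bar y_i$. A value equal to $\bar y_i$ belongs to the lower side.
\end{enumerate}
Let $N(b)$ be the number of nodes processed. By convexity, a pruned child has the same bound as the whole half-line of values that it ends. Each branching can therefore be replaced by a chain of binary ones, and we obtain
\begin{equation}\label{eq:order}
T_H(b)\le T(b)\le N(b).
\end{equation}
Propositions~\ref{prop:lower} and~\ref{prop:upper}, Lemma~\ref{lem:gamma} and Theorem~\ref{thm:coeff} below are proved in the Appendix.

\subsection{Lower bounds}

Let $p,q\ge1$. The points $y(z)$ with $\|z-\zeta\|\le c\sqrt{bG(b)}$ form a $p$-dimensional set that every leaf has to avoid. We will show that a leaf which contains two distant points $\hat y(z)$ and $\hat y(z')$ cannot avoid it.

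Let $\Pi$ be a finite set of directions containing the unit vectors $e_i$, $i\in I$. Consider all matrices $P\in\Z^{p\times n}$ whose rows belong to $\Pi$ and have linearly independent restrictions to $D$. Let $\Gamma(\Pi)$ be the maximum of $\|(PW)^{-1}\|$ over these matrices, or $\infty$ if some $PW$ is singular. The unit vectors indexed by $U$ show that $\Gamma(\Pi)\ge1$.

\begin{proposition}\label{prop:lower}
Let $p,q\ge1$, and let $\|\pi\|\le H$ for all $\pi\in\Pi$. Every tree with directions in $\Pi$ that solves Problem~\eqref{prob} has at least
\[
c\,\big(H\,\Gamma(\Pi)\big)^{-2p}\,\big(bG(b)\big)^{p/2}
\]
leaves, where $c$ does not depend on $\Pi$ or $H$.
\end{proposition}

\begin{lemma}\label{lem:gamma}
Let $p,q\ge1$. If $\Pi$ consists of the unit vectors, then $\Gamma(\Pi)\le C$. If $\Pi_H$ is the set of all directions of norm at most $H$, then for almost every instance there is a constant $C'$ with $\Gamma(\Pi_H)\le C'H^{C}$ for all $H\ge1$.
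\end{lemma}

\subsection{Upper bounds}

If the optimal value is known in advance, the active nodes can be counted directly from Lemma~\ref{lem:shape}(a). Depth-first search, however, begins with upper bounds that are far from optimal on the scale $\eps_b$. Part (c) of the next result shows that they improve fast enough.

\begin{proposition}\label{prop:upper}
The following statements hold for any initial upper bound and any tie-breaking.
\begin{itemize}
\item[(a)] $T(b)\le C(1+bG(b))^{p/2}$.
\item[(b)] If $pq=0$, then $N(b)\le C$.
\item[(c)] If $p,q\ge1$, then $N(b)$ is bounded by a random variable of expectation at most $Cb^\alpha$.
\end{itemize}
\end{proposition}

Together with Proposition~\ref{prop:lower} and Lemma~\ref{lem:gamma}, this shows that the gap determines the size of the smallest tree. For \emph{every} regular instance with $p,q\ge1$ and all large $b$,
\begin{equation}\label{eq:twosided}
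c\,\big(1+bG(b)\big)^{p/2}\le T(b)\le C\,\big(1+bG(b)\big)^{p/2}.
\end{equation}

\subsection{The growth law}

We say that $X_b$ is \emph{of order $x_b$ in probability} if for every $\delta>0$ there is a constant $C$ such that $\Prob(x_b/C\le X_b\le Cx_b)\ge1-\delta$ for all large $b$.

\begin{theorem}\label{thm:main}
Almost every admissible instance is regular, and the following statements hold.
\begin{itemize}
\item[(i)] For every regular instance with $pq=0$, the number $N(b)$ is bounded as $b\to\infty$.
\item[(ii)] For almost every regular instance with $p,q\ge1$, there is a set of integer budgets of density one along which
\[
G(b)=b^{-\frac p{p+2q}+o(1)},\qquad N(b)=b^{\frac{pq}{p+2q}+o(1)},\qquad T_{H(b)}(b)=b^{\frac{pq}{p+2q}+o(1)}
\]
for every function $H(b)=b^{o(1)}$ with $H(b)\ge1$.
\item[(iii)] Let the instance be drawn from any probability density on the regular instances of a fixed type with $p,q\ge1$. Then $G(b)$ is of order $b^{-p/(p+2q)}$ in probability. For every fixed $H$, the numbers $T_H(b)$, $T(b)$ and $N(b)$ are all of order $b^{pq/(p+2q)}$ in probability.
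\end{itemize}
\end{theorem}

\begin{proof}
The first claim and (i) are contained in Lemma~\ref{lem:reg} and Proposition~\ref{prop:upper}(b).

Countably many balls $\K$ cover the regular instances, so it suffices to prove (ii) on one of them. Call $b$ \emph{bad} if $G(b)/\eps_b\notin[\log^{-2}b,\log^2b]$ or $N(b)>b^\alpha\log^2b$. By Propositions~\ref{prop:gap} and~\ref{prop:upper}(c) and Markov's inequality, $b$ is bad with probability at most $C/\log^2b$. Since $\sum_{b\ge2}1/(b\log^2b)$ converges, the sum of $1/b$ over the bad integers is almost surely finite. The bad integers then have density zero. For the other budgets, Proposition~\ref{prop:lower} and Lemma~\ref{lem:gamma} give $T_{H(b)}(b)\ge b^{\alpha-o(1)}$. Now (ii) follows from~\eqref{eq:order}.

For (iii), note that outside an event of arbitrarily small probability, the density is bounded and the instance lies in one of finitely many balls $\K$. The claim on $G(b)$ thus follows from Proposition~\ref{prop:gap}. The upper bounds on the trees follow from Proposition~\ref{prop:upper}(c) and~\eqref{eq:order}. The lower bounds follow from Proposition~\ref{prop:lower}, since $\Gamma(\Pi_H)$ is almost surely finite.
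\end{proof}

For $n=p+q$, the largest exponent is about $(3-2\sqrt2)\,n$, attained at $q\approx(\sqrt2-1)n$. Curvature alone ($q=0$) and binding constraints alone ($p=0$) cause no growth, but together they can force $b^{0.17n}$ nodes when $n$ is large.

The next result determines how large the coefficients must be to remove the growth.

\begin{theorem}\label{thm:coeff}
In the setting of Theorem~\ref{thm:main}(iii), let $\delta>0$. There are constants $c,C>0$ such that, for all large $b$ and every $H\ge1$, each of the inequalities
\[
T_H(b)\ge c\,(H\eps_b)^{-q/p}\qquad\text{and}\qquad T_{C/\eps_b}(b)\le C
\]
holds with probability at least $1-\delta$.
\end{theorem}

\section{A single budget constraint}\label{sec:single}

Let $m=1$ and $A=a^\top$. Then $p,q\ge1$ holds exactly when the budget is binding, $J\subseteq I$ and $s=|J|\ge2$. In this case the type is $(s-1,1)$, so that
\[
\alpha=\frac{s-1}{s+1},\qquad\eps_b=b^{-\alpha}.
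\]
We assume this type throughout the section and write $V=\{v\}$. For $h(t)=\Omega t$, the budget is binding at every regular instance, by homogeneity and the uniqueness of $\xs$.

\subsection{A lower bound without random data}

Real prices and budgets have finitely many digits, whereas Theorem~\ref{thm:main} ignores a null set of data. The following result holds for all instances in a ball, including the rational ones.

\begin{theorem}\label{thm:det}
For every sufficiently small ball $\K$ around a regular instance of type $(s-1,1)$, there are constants $c,C>0$ with the following property. Take any instance in $\K$, integers $d\ge1$ and $\beta\ge C$, and $\delta\in(0,1)$. Then
\[
T(b)\ge c\,\delta\,\min\big\{d,\ \beta^{(s-1)/(s+1)}\big\}
\]
for all but a fraction $C\delta$ of the budgets $b\in[\beta,2\beta]$ that are multiples of $1/d$.
\end{theorem}

\begin{proof}
Let $L$ denote the minimum. We may assume $\delta L\ge1$. Define $\eps$ by $(\beta\eps)^{p/2}=\delta L$, so that $\eps\le\beta^{-\alpha}\le1/L$.

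Suppose that $G(b)\le\eps$, and let $y$ be optimal. By Lemma~\ref{lem:shape}(a), the point $y_J\in\Z^s$ lies within $C\sqrt{\beta\eps}$ of the segment from $\beta\xs_J$ to $2\beta\xs_J$. There are at most $C\beta(\beta\eps)^{p/2}=C\beta\delta L$ such integer points. Moreover,
\[
|b-a_J^\top y_J|=a_v\,|\Theta y_U+b\eta-y_v|\le C\eps,
\]
so each of these points serves at most $1+Cd\eps\le Cd/L$ budgets. Hence $G(b)\le\eps$ for at most $C\delta\beta d$ budgets. For all others, \eqref{eq:twosided} gives $T(b)\ge c\delta L$.
\end{proof}

Taking $d=\beta$ gives trees whose size is exponential in the encoding length, with a fixed number of assets and throughout an open set of prices and returns.

\subsection{The limit distribution}

A \emph{random affine lattice} $\Lambda\subset\R^s$ is obtained by drawing a lattice of determinant one from the invariant probability measure, and shifting it by a uniform point of a fundamental cell. Define
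\[
X_s=\min\big\{u^\top u+t:\ (u,t)\in\Lambda,\ u\in\R^{s-1},\ t\ge0\big\}.
\]
For a regular instance, put
\[
Q=\tfrac12W^\top\nabla^2R(\xs)W,\qquad
\kappa=a_v\min\Big\{\lambda,\ \min_{i\notin I}\frac{\sigma_i}{a_i}\Big\},\qquad
\gamma=(\kappa^2\det Q)^{\frac1{s+1}} .
\]

\begin{theorem}\label{thm:limit}
Let the instance be drawn from any probability density on the regular instances of type $(s-1,1)$.
\begin{itemize}
\item[(i)] As $b\to\infty$, the variable $b^{(s-1)/(s+1)}\,G(b)/\gamma$ converges in distribution to $X_s$.
\item[(ii)] There are $c,C>0$ with $c\,\tau^{-(s+1)/2}\le\Prob(X_s>\tau)\le C\tau^{-(s+1)/2}$ for all $\tau\ge1$.
\item[(iii)] For every fixed $H$, there is $c>0$ such that for all $\tau\ge1$,
\[
\liminf_{b\to\infty}\ \Prob\big(T_H(b)>\tau\,b^{\alpha}\big)\ge c\,\tau^{-\frac{s+1}{s-1}} .
\]
\end{itemize}
\end{theorem}

The proof is given in the Appendix. The risk function, the covariances and the returns enter the limit only through the factor $\gamma$. For $s\ge3$, part (iii) and Fatou's lemma show that the second moment of $T_H(b)/b^\alpha$ tends to infinity. This heavy tail belongs to the \emph{smallest} tree, so neither restarts nor a different variable branching rule can remove it.

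\section{Conclusions}\label{sec:concl}

For generic convex knapsack problems, two integers taken from the root relaxation determine how both the integrality gap and the smallest branch-and-bound tree depend on the budget. Depth-first enumeration by fixing variables already has the optimal order. The growth disappears if the relaxed solution contains enough continuous variables, or if one branches on a reduced lattice basis with coefficients of the order of the inverse gap.

The results are asymptotic in $b$ for fixed dimension, and we have not estimated the constants. They therefore do not predict the running times in~\cite{BDRT}, where half of the assets are divisible and either side of the dichotomy can occur. They concern exact solution without cutting planes. The lower bounds persist under an absolute tolerance of at most $G(b)/2$, with the same proof, whereas a fixed relative tolerance is eventually met by rounding if $f(\xs)\neq0$. We leave open the exact order of $T_H(b)$ when $H$ is a positive power of $b$ below $1/\eps_b$.

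\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
Let $A_0$ and $A_1$ be the submatrices of $A_B$ with columns $J_0$ and $U$. Then $\eta$ and $\Theta$ consist of the rows indexed by $V$ of $A_0^{-1}\one$ and $-A_0^{-1}A_1$. Varying $A_0$ moves $\eta$ in any direction. Varying $A_1$ moves $\Theta$ in any direction and fixes $\eta$. By Lemma~\ref{lem:reg}, varying $r$ moves $\xs_U$ in any direction, and it fixes $\Theta$ and $\eta$.

Hence $(A,r)\mapsto(\xs_U,\Theta,\eta)$ is a $C^1$ submersion. Completing it to a local diffeomorphism shows that, for small $\K$, this triple has a bounded density with bounded support. Up to a constant factor in all probabilities, we may therefore take it to be uniform on a cube with integer vertices. Then $\Theta$ is uniform modulo one, and $b\eta$ modulo one has density at most $2^q$. At the cost of another constant factor, we may thus condition on $\zeta$ and assume that all entries of $\Theta$ and $b\eta$ are independent and uniform modulo one.

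Now $\xi(z)$ is uniform and independent of $\Theta$, and (b) is a union bound. For $z'\ne z$, the difference $\xi(z')-\xi(z)\equiv\Theta(z'-z)$ is uniform modulo one. The vectors $\xi(z)$ are therefore pairwise independent. For $\eps\le1$, the number of points with $\|\xi(z)\|\le\eps$ has mean $|Z|\eps^q$ and variance at most $|Z|\eps^q$, so Chebyshev's inequality gives (a). For $\eps>1$, the event in (a) is empty.

In (c), we must have $\pi_V\ne0$ because $\tau<1$. There are at most $CH^q$ choices for $\pi_V$, and for each of them $\Theta^\top\pi_V$ is uniform modulo one. Another union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\Gamma=\Gamma(\Pi)$. We may assume $\Gamma<\infty$ and $G(b)>0$. By Lemma~\ref{lem:shape}, we can choose $\rho=c\sqrt{bG(b)}$ such that
\begin{equation}\label{eq:disc}
y(z)\in bS\quad\text{and}\quad\Delta(y(z))<G(b)\qquad\text{whenever }\|z-\zeta\|\le2\rho .
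\end{equation}
We may also assume that $\rho$ exceeds a large constant multiple of $(H\Gamma)^2$, since otherwise one leaf suffices for the claim. There are then at least $\rho^p$ points $z\in\Z^p$ with $\|z-\zeta\|\le\rho$. For each of them, $\hat y(z)$ is feasible and belongs to some leaf.

Suppose that $\hat y(z)$ and $\hat y(z')$ belong to the same leaf. For a large constant $C_1$, let
\[
\Pi_0=\{\pi\in\Pi:\ |\pi^\top W(z-z')|\le C_1H^2\Gamma\}.
\]
We claim that the restrictions of the elements of $\Pi_0$ to $D$ have rank at least $p$.

Assume the contrary. Choose elements of $\Pi_0$ whose restrictions form a basis of this span, and complete them by unit vectors to a matrix $P$ as in the definition of $\Gamma$. With $z^\circ=(z+z')/2$, the midpoint of $\hat y(z)$ and $\hat y(z')$ is $y(z^\circ)-t$, where $t$ vanishes outside $V$ and $\|t\|\le1$. Set
\[
u=-(PW)^{-1}Pt,\qquad y^\circ=y(z^\circ+u).
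\]
Then $\|u\|\le CH\Gamma\le\rho$. The point $y^\circ$ differs from the midpoint by $d=Wu+t$, and $Pd=0$.

Since $d$ vanishes outside $J$, the value $\pi^\top d$ of a direction $\pi$ depends only on $\pi_D$. Hence $\pi^\top d=0$ for all $\pi\in\Pi_0$. For $\pi\in\Pi\setminus\Pi_0$, we have $|\pi^\top d|\le CH^2\Gamma$, and therefore
\[
|\pi^\top(\hat y(z)-\hat y(z'))|\ge C_1H^2\Gamma-CH\ge2|\pi^\top d|
\]
if $C_1$ is large enough. In both cases, $\pi^\top y^\circ$ lies between $\pi^\top\hat y(z)$ and $\pi^\top\hat y(z')$. So $y^\circ$ satisfies all branching inequalities of the leaf. By~\eqref{eq:disc}, the tree does not solve the problem. This contradiction proves the claim.

We can thus choose $P$ with all rows in $\Pi_0$, and obtain
\[
\|z-z'\|\le\Gamma\,\|PW(z-z')\|\le C_1(H\Gamma)^2 .
\]
Each leaf therefore contains at most $C(H\Gamma)^{2p}$ of the at least $\rho^p$ points $\hat y(z)$.
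\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $P$ consist of unit vectors, and let $PWu=0$. Then $Wu$ lies in the kernel of $A_B$ and has at most $|J|-p=|B|$ non-zero entries. By (R1), it vanishes, and so $u=0$. Compactness of $\K$ gives the first claim.

In general, $\det(PW)=\det(P_U+P_V\Theta)$ is a polynomial in $\Theta$ of degree at most $p$ with integer coefficients. By the Cauchy-Binet formula, it is a linear combination of the distinct minors of $\Theta$, including the empty minor. Up to sign, the coefficients are the maximal minors of $(P_U\ P_V)$, which do not all vanish. The polynomial is therefore non-zero.

By the Remez inequality of Brudnyi and Ganzburg~\cite{BG}, a polynomial of degree at most $p$ with a coefficient of modulus at least one has modulus at most $\tau$ only on a subset of measure at most $C\tau^{1/p}$ of a fixed cube. For integer $H$, there are at most $(3H)^{np}$ matrices $P$, and $\Theta$ has a bounded density. Thus the probability that $|\det(PW)|\le H^{-p(np+2)}$ for some $P$ is at most $CH^{-2}$. By the Borel-Cantelli lemma, this almost surely happens for only finitely many $H$. Also, almost surely no determinant vanishes. Cramer's rule now gives the second claim.
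\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
An active node has at most two pruned children, so it suffices to count the active nodes. We use two observations.

First, fix a constant $C_0$, let $\eps\le C_0$, and consider the nodes whose relaxation contains a point with $\Delta\le\eps$. By Lemma~\ref{lem:shape}(a):
\begin{itemize}
\item[(O1)] At these nodes, each fixed variable in $U$ has at most $C\sqrt{1+b\eps}$ possible values, and each one in $I\setminus J$ has at most $C$. The variables in $V$ are fixed after those in $U$, and each has at most $C$ possible values once $y_U$ is given.
\end{itemize}
Running the scheme with the optimal value as initial upper bound, we obtain (a) from (O1) and~\eqref{eq:order}.

Second, consider the complete enumeration tree, in which only infeasible nodes are pruned. A feasible solution \emph{precedes} a node if its leaf comes before that node in depth-first order. When the node is processed, this leaf has either been evaluated or been discarded by a valid bound. Hence:
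\begin{itemize}
\item[(O2)] The relaxed solution of an active node has a smaller value of $\Delta$ than every feasible solution preceding the node.
\end{itemize}

\emph{The first path.} Follow first children from the root of the complete tree until all variables in $U$ are fixed. If $q=0$, continue to a leaf. We show by induction that all relaxed solutions on this path satisfy $\Delta\le C/b$. This is clear at the root. If it holds at a node, Lemma~\ref{lem:shape}(a) shows that its first child fixes a variable outside $J$ to zero, or a variable in $U$ to a value within $C$ of the corresponding entry of $\zeta$. Let $z$ agree with the values fixed so far, and with $\zeta$ elsewhere. Then $y(z)$ is feasible for the relaxation of the child, and $\Delta(y(z))\le C/b$ by Lemma~\ref{lem:shape}(b). If $q=0$, statement (b) now follows from (O1) and (O2).

If $q\ge1$, extend the path to a leaf by always taking the first feasible child. We claim that each step increases the bound by at most $C$. The function $\Delta$ is Lipschitz on $bS$ with a constant independent of $b$, so it suffices to find a point of the child within distance $C$ of $\bar y$. Rounding $\bar y_i$ down is always feasible and gives such a point. If the child rounds up and is feasible, its fixed variables alone satisfy the budget constraints. In that case, round $\bar y_i$ up and scale down the unfixed variables, until they vanish or their sum has dropped by the ratio of the largest to the smallest entry of $A$. This again gives the required point.

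The path thus ends in a solution with $\Delta\le C_0$, for a suitable constant $C_0$. By (O2), all active nodes satisfy $\Delta\le C_0$. Let $\bar z$ be the value of $y_U$ on the path. By (O1), at most $C$ active nodes have $y_U$ fixed to $\bar z$. In particular, (b) holds for $p=0$.

\emph{The remaining nodes.} Let $p,q\ge1$. For $j=1,\dots,p$, let class $j$ consist of the active nodes that leave the path after $j-1$ variables of $U$ have been fixed, and no later than at the branching on the $j$-th. It remains to count these classes. Fix $j$, put $\ell=p-j$, and let $K$ be the largest power of two not exceeding $b^{q/(\ell+1+2q)}$. For $1\le k\le K$, define $g_k$ by
\[
k\,(bg_k)^{\ell/2}g_k^{\,q}=1 .
\]
Then $g_k\le1$, $k^2\le bg_k$ and $bg_K\le CK^2$.

Let $F_k$ be the set of the first $k$ values tried for the $j$-th variable of $U$ at its branching node on the path. This is an interval of integers whose center is within $C$ of $\zeta_j$. Let $\Delta_k$ be the minimum of $\Delta(\hat y(z))$ over all $z\in\Z^p$ with
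\[
z_i=\bar z_i\ \ (i<j),\qquad z_j\in F_k,\qquad\|z-\zeta\|\le cb .
\]
We claim that
\begin{equation}\label{eq:tail}
\Prob(\Delta_k>Ctg_k)\le Ct^{-\ell/2-q}\qquad\forall t\ge1 .
\end{equation}
If $tg_k>1$, the choice $z=\bar z$ shows that the event is empty. Otherwise, restrict the last $\ell$ coordinates of $z$ to distance at most $\sqrt{tbg_k}$ from those of $\lfloor\zeta\rfloor$. This gives a box with at least $k(tbg_k)^{\ell/2}$ points, all of which satisfy $\|z-\zeta\|^2\le Ctbg_k$. The box depends on the instance, but after subtracting $\lfloor\zeta\rfloor$ it is one of at most $C$ fixed sets. Apply Lemma~\ref{lem:prob}(a) with $\eps=tg_k$ to each of them. Together with Lemma~\ref{lem:shape}(c), this proves~\eqref{eq:tail}, simultaneously for all tie-breaking rules. Since $q>1/2$, integration yields
\begin{equation}\label{eq:moment}
\E\,(1+b\Delta_k)^{\nu}\le C(bg_k)^{\nu}\qquad\text{for }\nu\in\{\ell/2,\,(\ell+1)/2\}.
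\end{equation}

For $k=1,2,4,\dots,K/2$, consider the nodes of class $j$ that leave the path at the $j$-th variable of $U$ with a value in $F_{2k}\setminus F_k$. They are preceded by all solutions in the definition of $\Delta_k$. By (O1) and (O2), their number is at most $Ck(1+b\Delta_k)^{\ell/2}$.

Every other node of class $j$ leaves the path with a value outside $F_K$, or at an earlier variable in $I\setminus J$. It is preceded by all solutions in the definition of $\Delta_K$. There are thus at most $C(1+b\Delta_K)^{(\ell+1)/2}$ such nodes. By~\eqref{eq:moment}, the sum of all these bounds has expectation at most
\[
C\sum_{k=1,2,4,\dots,K/2}g_k^{-q}+C(bg_K)^{(\ell+1)/2}\le CK^{\ell+1}\le C\,b^{\frac{q(\ell+1)}{\ell+1+2q}}\le Cb^{\alpha}.
\]
Here we used that $g_k^{-q}$ grows geometrically along the powers of two, that $g_K^{-q}=K(bg_K)^{\ell/2}$, and that $\ell+1\le p$. Summing over $j$ proves (c).
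\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
As for Theorem~\ref{thm:main}(iii), it suffices to work on one ball $\K$. Constants may now depend on $\delta$.

By Proposition~\ref{prop:gap} and Lemma~\ref{lem:prob}(c), the following holds with probability at least $1-\delta$: we have $\rho\ge cw_b$ in~\eqref{eq:disc}, and
\[
\|W^\top\pi\|=\|\pi_U+\Theta^\top\pi_V\|\ge cH^{-q/p}
\]
for all directions with $\|\pi\|\le H$ and $\pi_D\ne0$. No point $y(z)$ from~\eqref{eq:disc} belongs to a leaf of a solving tree. Each of them therefore satisfies $\pi_0<\pi^\top y(z)<\pi_0+1$ at some inner node. This is impossible if $\pi_D=0$. Otherwise, it holds on a fraction of at most $C/(\rho\|W^\top\pi\|)$ of the cube $\|z-\zeta\|\le2\rho$. The tree thus has at least $cw_bH^{-q/p}=c(H\eps_b)^{-q/p}$ inner nodes, and at least as many leaves.

For the upper bound, consider the lattice
\[
\big\{\big(w_b(\pi_U+\Theta^\top\pi_V),\ \eps_b\pi_V\big):\ \pi\in\Z^D\big\}.
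\]
Its determinant is $w_b^p\eps_b^q=1$. By Lemma~\ref{lem:prob}(c), it has a non-zero vector of norm at most $\tau<1$ with probability at most $C\tau^{p+q}$. By Minkowski's second theorem and Proposition~\ref{prop:gap}, with probability at least $1-\delta$ it has a basis of vectors of norm at most $C$, and $G(b)\le C\eps_b$.

The corresponding vectors $\pi$ form a basis of $\Z^D$ and satisfy $\|\pi\|\le C/\eps_b$. For $y\in bS$ with $\Delta(y)<G(b)$, Lemma~\ref{lem:shape}(a) shows that
\[
\pi^\top(y-b\xs)_D=(\pi_U+\Theta^\top\pi_V)^\top(y_U-\zeta)+\pi_V^\top(y_V-\Theta y_U-b\eta)
\]
has modulus at most $C$. The variables in $I\setminus J$ are bounded by $C$ as well. Enumerate the integer values of these linear forms and variables within their ranges. This gives a tree of bounded size. Each leaf either lies outside one of the ranges or fixes $y_I$ to an integer vector, so the tree solves the problem.
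\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use two published facts about lattices of determinant one in $\R^s$.
\begin{itemize}
\item[(L1)] If $\Theta$ is uniform on a box in $\R^{1\times(s-1)}$, then the lattice $\{(z/w,\ w^{s-1}(\Theta z-k)):(z,k)\in\Z^{s}\}$ converges in distribution to the invariant measure as $w\to\infty$. This is the equidistribution of expanding horospheres~\cite[Proposition~2.2.1]{KM96}.
\item[(L2)] Under the invariant measure, a non-zero vector of Euclidean length at most $\delta\le1$ exists with probability at least $c\delta^s$~\cite[Proposition~7.1]{KM99}.
\end{itemize}

(i) For $y_J\in\Z^s$, define
\[
u=\frac{y_U-\zeta}{w_b},\qquad t=\frac{\Theta y_U+b\eta-y_v}{\eps_b}.
\]
The points $(u,t)$ form an affine lattice $\Lambda_b$. It is the image of $\Z^s-b\xs_J$ under the linear map in (L1), with $w=w_b$.

By the proof of Lemma~\ref{lem:prob} and the identity $\xs_v=\Theta\xs_U+\eta$, the pair $(\Theta,\xs_J)$ has a density. Suppose first that it is uniform on a box. Then $b\xs_J$ modulo one is independent of $\Theta$ and converges to the uniform distribution in total variation. By (L1), $\Lambda_b$ converges in distribution to $\Lambda$. The same follows for every density, by approximation in $L^1$ with mixtures of such distributions. In particular, it remains true after conditioning on any set of instances of positive probability. So the instance and $\Lambda_b$ converge jointly, and they are independent in the limit.

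Now fix an instance and $\tau>0$. For large $b$, Lemma~\ref{lem:shape}(a) shows that a feasible solution with $\Delta\le\tau\eps_b$ vanishes on $I\setminus J$ and has $(u,t)$ in a bounded set. The budget not spent on $J$ is $a_v\eps_bt$, so $t\ge0$.

Conversely, for large $b$, a point of $\Lambda_b$ in a given bounded set with $t\ge0$ yields feasible solutions, in which the remaining budget may be spent on the continuous variables. All these solutions satisfy $y-b\xs=w_bWu+O(\eps_b)$. After multiplication by $b$, the bracket in~\eqref{eq:identity} is therefore $\eps_b(u^\top Qu+o(1))$, and the minimum of the last two terms over the continuous variables is $\eps_b\kappa t$. Consequently, with
\[
Y_b=\min\{u^\top Qu+\kappa t:\ (u,t)\in\Lambda_b,\ t\ge0\},
\]
we have $\min\{G(b)/\eps_b,\tau\}-\min\{Y_b,\tau\}\to0$.

The inequality $Y_b>\gamma\tau$ says that $\Lambda_b$ misses a compact convex set, which depends continuously on the instance. Almost surely, $\Lambda$ has no point on the boundary of this set, so we may pass to the limit. Finally, the map $(u,t)\mapsto(\gamma^{-1/2}Q^{1/2}u,\ \kappa t/\gamma)$ has determinant one and thus preserves the law of $\Lambda$. It transforms $u^\top Qu+\kappa t$ into $\gamma(u^\top u+t)$. Hence $G(b)/(\gamma\eps_b)$ converges in distribution to $X_s$.

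(ii) The upper bound, and with it the finiteness of $X_s$, follows from (i) and Proposition~\ref{prop:gap}, applied on one ball $\K$.

For the lower bound, a diagonal map of determinant one sends the set $\{(u,t):t\ge0,\ u^\top u+t\le\tau\}$ into the Euclidean ball of radius $\varrho=C\tau^{(s+1)/(2s)}$ around the origin. The dual of a random lattice again has the invariant distribution. By (L2), with probability at least $c\varrho^{-s}$ it contains a non-zero vector $\phi$ of Euclidean length at most $1/(4\varrho)$. The value of $\phi^\top x$ modulo one is the same for all $x\in\Lambda$, and it is uniformly distributed because of the random shift. On the ball, $|\phi^\top x|\le1/4$. So $\Lambda$ misses the ball with conditional probability at least $1/2$.

(iii) By Proposition~\ref{prop:lower} and Lemma~\ref{lem:gamma}, there are a constant $c>0$ and a set of instances of positive probability on which
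\[
T_H(b)\ge c\,b^\alpha\big(G(b)/(\gamma\eps_b)\big)^{(s-1)/2}
\]
for all large $b$. Conditioning on this set and applying (i) and (ii) gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} K.~Aardal and A.~K. Lenstra. Hard equality constrained integer knapsacks. \emph{Math. Oper. Res.} 29, 2004.

\bibitem{AHO} I.~Aliev, M.~Henk, and T.~Oertel. Distances to lattice points in knapsack polyhedra. arXiv:1805.04592, 2018.

\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. The convex hull of the integer points in a large ball. \emph{Math. Ann.} 312, 1998.

\bibitem{BDHT} S.~Borst, D.~Dadush, S.~Huiberts, and S.~Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346, 2020.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.

\bibitem{BDRT} C.~Buchheim, M.~De~Santis, F.~Rinaldi, and L.~Trieu. A Frank-Wolfe based branch-and-bound algorithm for mean-risk optimization. arXiv:1507.05914, 2015.

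\bibitem{Cas} J.~W.~S. Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem{Chv} V.~Chv\'atal. Hard knapsack problems. \emph{Oper. Res.} 28, 1980.

\bibitem{DDM1} S.~S. Dey, Y.~Dubey, and M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192, 2020.

\bibitem{DDM2} S.~S. Dey, Y.~Dubey, and M.~Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

\bibitem{Jer} R.~G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. \emph{Math. Program.} 6, 1974.

\bibitem{KW} V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Math. Program.} 154, 2015.

\bibitem{KM96} D.~Y. Kleinbock and G.~A. Margulis. Bounded orbits of nonquasiunipotent flows on homogeneous spaces. \emph{Amer. Math. Soc. Transl. Ser.~2} 171, 1996.

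\bibitem{KM99} D.~Y. Kleinbock and G.~A. Margulis. Logarithm laws for flows on homogeneous spaces. \emph{Invent. Math.} 138, 1999.

\bibitem{KMR} B.~Kocuk and D.~Mor\'an Ram\'irez. On the integrality gap of convex mixed-integer programs. arXiv:2501.00638, 2025.

\bibitem{Len} H.~W. Lenstra. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.

\bibitem{Mar} J.~Marklof. The asymptotic distribution of Frobenius numbers. \emph{Invent. Math.} 181, 2010.

\bibitem{Str} A.~Str\"ombergsson. On the probability of a random lattice avoiding a large convex set. \emph{Proc. London Math. Soc.} 103, 2011.

\end{thebibliography}

\end{document}
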